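\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,bm,enumitem,hyperref}
\newcommand{\q}{\bm q}
\newcommand{\G}{\mathcal G}
\newcommand{\Ls}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Protection Metrics of All Orders and the Equilibrium of Network Security Games above an Explicit Cost Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Protection Metrics of All Orders}
\institute{}
\maketitle

\begin{abstract}
A defender who invests in a network must anticipate both contagion and the attacker's choice of an entry point. Botteghi, Centonze, Pastorello and Tantari approximated the Stackelberg equilibrium of this game to second order, when the attacker's cost parameter $\theta$ is large and the defender's cost parameter $\alpha$ tends to infinity. For connected networks, nonnegative node values and quadratic costs, we determine the equilibrium to all orders, for every $\theta>0$ and every $\alpha$ above an explicit threshold. The equilibrium is unique, and a recursion in higher-order protection metrics converges to it geometrically. With $n$ nodes and normalized values, the threshold is $O(n+n^2/\theta)$. It falls to $O(1/n)$ on bounded-degree expanders with node values $O(1/n)$ and $\theta=\Omega(n)$, and then covers budgets that immunize a constant fraction of the network. In the worst case the threshold is optimal up to a constant factor. At $\theta=n^2$, where it is $O(n)$, finding a nearly optimal defense is NP-hard under the weaker assumption $\alpha\ge n^{1-\epsilon}$.
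\end{abstract}

\section{Introduction}

Protecting one machine in a digital infrastructure also shields the machines that an intruder could have reached through it, and it changes where the intruder prefers to enter. A security budget has to be allocated with both effects in mind.

Botteghi, Centonze, Pastorello and Tantari \cite{BCPT} formulate this problem as a Stackelberg game in which the two players may value the nodes differently. Their main theorem \cite[Theorem 2]{BCPT} states that, if the attacker's cost parameter $\theta$ is sufficiently large, the optimal investment satisfies
\begin{equation}\label{eq:old}
\q^*=(\alpha I-\bm M)^{-1}\bm s+o(\alpha^{-2})
\end{equation}
as the defender's cost parameter $\alpha$ tends to infinity. The vector $\bm s$ and the matrix $\bm M$ record how one or two immune nodes can disconnect the network. They also prove uniqueness for sufficiently large $\alpha$ and $\theta$ \cite[Theorem 1]{BCPT}.

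Formula \eqref{eq:old} describes a limit in which the network is fixed and the budget vanishes. It gives no guarantee at a particular budget, and no way to increase the accuracy. We supply both, for connected networks and nonnegative values. The guarantee is expressed through an explicit number $\kappa$, which measures how much of the network a few immune nodes can cut off. With $n$ nodes and values normalized to sum to one, $\kappa\le n(1+n/\theta)$.

Section \ref{sec:model} recalls the game. Section \ref{sec:main} contains the main theorem. For every $\theta>0$ and every $\alpha\ge1000\kappa$, the equilibrium is unique, and the protection metrics of order at most $m$ determine it with relative error at most $(500\kappa/\alpha)^m$. The remainder in \eqref{eq:old} becomes an explicit $O(\alpha^{-3})$ bound. We also give conditions under which the equilibrium is exactly a convergent power series in $1/\alpha$.

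Section \ref{sec:scale} treats bounded-degree expanders with node values $O(1/n)$ and $\theta=\Omega(n)$. There the theorem reaches equilibria that protect every node with a probability bounded away from zero, and it gives a deterministic polynomial-time approximation scheme.

Section \ref{sec:sharp} shows that, in the worst case, the threshold cannot be lowered by more than a constant factor, whatever the value of $\theta$. It also shows that the defender's problem is NP-hard to approximate when $\theta=n^2$ and $\alpha\ge n^{1-\epsilon}$. The proofs of the three theorems are in the appendices.

\subsection{Background and related literature}

The contagion mechanism goes back to Aspnes, Chang and Yampolskiy \cite{ACY}, who proved that optimal deterministic inoculation is NP-hard. Acemoglu, Malekian and Ozdaglar \cite{AMO} studied convex investment costs and strategic attacks, and derived the small-investment approximation that \eqref{eq:old} extends to heterogeneous values. Together with \cite{BCPT}, theirs is the closest earlier work. The possibility of defining protection metrics beyond order two is mentioned, but not developed, in \cite{BCPT}.

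De Witte et al.\ \cite{WFOT} analyze an attacker with the same quadratic cost under a different spreading mechanism. DiCicco, Poskanzer and Reichman \cite{DPR} use expansion in the inoculation game of \cite{ACY}. Feng, Fu and Guo \cite{FFG} give a randomized approximation scheme for two-terminal reliability, which concerns evaluating a given protection profile rather than optimizing it.

Our tools have precedents in other areas. Searching a percolation cluster and comparing its size with its boundary is an argument of Benjamini and Schramm \cite{BS}; see \cite{BK} for vertex percolation on finite expanders. The binomial count of connected sets with a small boundary appears in Fomin and Villanger \cite{FV}. Georgakopoulos and Panagiotis \cite{GP} prove analyticity of percolation probabilities by inclusion--exclusion. Our coefficient estimate is an elementary relative of the level-by-level Fourier bounds for decision trees \cite{Tal,SSW}. We combine these ideas to control the global minimizer of the defender's loss, which need be neither convex nor differentiable.

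\section{Model}\label{sec:model}

\subsection{Contagion on Networks}

Let $\G$ be a connected undirected network on $V=\{1,\dots,n\}$, $n\ge2$, with maximum degree $\Delta$. We write $N(A)$ for the set of nodes outside $A$ that have a neighbor in $A$. Given $\q\in[0,1]^n$, each node $i$ is immune with probability $q_i$, independently, and susceptible otherwise. Let $S$ be the set of immune nodes. An attack seeded at $k\notin S$ infects the component of $k$ in $\G\setminus S$, and an attack seeded in $S$ fails.

Put $d_{ku}(S)=0$ if $k$ and $u$ lie in the same component of $\G\setminus S$, and $d_{ku}(S)=1$ otherwise. In particular, $d_{ku}(S)=1$ if $k$ or $u$ is immune. For a value profile $\bm v$, the expected value that escapes an attack seeded at $k$ is
\[
y^{v}_k(\q)=\sum_u v_u\,\mathbb E\,d_{ku}(S).
\]

\subsection{Security Game and Stackelberg Equilibrium}

The defender chooses $\q$. The attacker observes $\q$ and chooses the distribution $\bm\phi$ of the seed. With infection probability as the risk measure and quadratic costs, the utility and the loss of \cite{BCPT} are
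\[
\mathcal U_a=1-\ip{\bm y^\eta(\q)}{\bm\phi}-\frac\theta2\|\bm\phi\|_2^2,\qquad
\Ls_d=1-\ip{\bm y^z(\q)}{\bm\phi}+\frac\alpha2\|\q\|_2^2 .
\]
Throughout, the profiles $\bm z$ and $\bm\eta$ are nonnegative and sum to one. Other nonzero, nonnegative profiles are covered by replacing $\alpha$ with $\alpha/\|\bm z\|_1$ and $\theta$ with $\theta/\|\bm\eta\|_1$. We allow $\theta\in(0,\infty]$, where $\theta=\infty$ stands for a uniformly random attack.

The attacker's best response is unique and continuous in $\q$. It is the Euclidean projection of $-\bm y^\eta/\theta$ onto the simplex:
\begin{equation}\label{eq:br}
\phi^*_k(\q)=[\mu-y_k^\eta(\q)/\theta]_+ ,
\end{equation}
where $[x]_+=\max(x,0)$ and $\mu$ makes the entries sum to one. Hence the investments of a strong Stackelberg equilibrium (SSE) are exactly the minimizers over $[0,1]^n$ of
\[
\Ls(\q)=1-\Gamma(\q)+\frac\alpha2\|\q\|_2^2,\qquad \Gamma(\q)=\ip{\bm y^z(\q)}{\bm\phi^*(\q)} .
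\]
A minimizer exists by compactness. Comparison with $\Ls(\bm 0)=1$ shows that it satisfies $\|\q\|_2^2\le2/\alpha$.

\begin{remark}
Connectedness is implicit in \eqref{eq:old}. For two isolated nodes with $\bm z=\bm\eta=\bm e_1$ and $\theta\ge1$, one finds $\alpha q_1^*\to1/2+1/\theta$, whereas $\bm s$ does not depend on $\theta$.
\end{remark}

\section{Results}

\subsection{Higher-Order Protection and the Equilibrium}\label{sec:main}

We first isolate the protection that a set of nodes provides jointly, beyond what its subsets provide.

\begin{definition}[$m$-point protection]
The $m$-point protection tensor of $\G$ has the entries
\[
p^T_{ku}=\sum_{U\subseteq T}(-1)^{|T\setminus U|}d_{ku}(U),\qquad T\subseteq V,\quad |T|=m .
\]
\end{definition}

We have $p^\emptyset_{ku}=0$. In the notation of \cite{BCPT}, $p^{\{i\}}_{ku}=a^i_{ku}$ and $p^{\{i,j\}}_{ku}=b^{(i,j)}_{ku}-a^i_{ku}a^j_{ku}$. Here $a^i_{ku}$ indicates that $i$ separates $k$ from $u$, and $b^{(i,j)}_{ku}$ indicates that $i$ and $j$ do so together but not individually. M\"obius inversion gives
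\begin{equation}\label{eq:y}
y_k^v(\q)=\sum_{T}\sum_u v_u\,p^T_{ku}\prod_{i\in T}q_i .
\end{equation}

Let $J=I-\bm1\bm1^{\top}/n$. If the attacker's sign constraints are dropped, $\bm\phi^*$ and $\Gamma$ become the polynomials
\[
\widehat{\bm\phi}=\bm1/n-J\bm y^\eta/\theta,\qquad \widehat\Gamma=\ip{\bm y^z}{\widehat{\bm\phi}} .
\]
They agree with $\bm\phi^*$ and $\Gamma$ wherever $\widehat{\bm\phi}\ge\bm0$. The marginal benefit of protection, $\bm F=\nabla\widehat\Gamma$, has the entries
\begin{equation}\label{eq:F}
F_j=\ip{\partial_j\bm y^z}{\widehat{\bm\phi}}-\frac1\theta\ip{\partial_j\bm y^\eta}{J\bm y^z}.
\end{equation}
Let $\bm F^{[m]}$ be its homogeneous part of degree $m$. By \eqref{eq:y}, this part involves only the tensors of order at most $m+1$. The first two parts are the quantities in \eqref{eq:old}: $\bm F^{[0]}=\bm s$ and $\bm F^{[1]}(\q)=\bm M\q$. Explicitly, with $\bm a^i(\bm v)=(\sum_ua^i_{ku}v_u)_k$, we have $s_i=\ip{\bm a^i(\bm z)}{\bm1}/n$ and
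\begin{equation}\label{eq:M}
M_{ij}=\frac{1_{i\ne j}}n\sum_{k,u}z_up^{\{i,j\}}_{ku}
-\frac{\ip{\bm a^i(\bm z)}{J\bm a^j(\bm\eta)}}\theta
-\frac{\ip{\bm a^i(\bm\eta)}{J\bm a^j(\bm z)}}\theta .
\end{equation}

The \emph{investment of order $m$} is defined by
\begin{equation}\label{eq:rec}
\q^{(0)}=\bm0,\qquad \q^{(m)}=\frac1\alpha\Big[\sum_{i=0}^{m-1}\bm F^{[i]}(\q^{(m-1)})\Big]_+ .
\end{equation}
It uses only the tensors of order at most $m$. We also define $\bm c_m$ recursively as the coefficient of $t^{m-1}$ in $\bm F(\sum_{1\le i<m}\bm c_it^i)$, so that
\[
\bm c_1=\bm s,\qquad\bm c_2=\bm M\bm s,\qquad\bm c_3=\bm M^2\bm s+\bm F^{[2]}(\bm s).
\]
The range in which these expressions are valid depends on the following quantities.

\begin{definition}[Fragility and exposure]
A component of $\G\setminus S$ is \emph{small} if it has at most $n/2$ nodes, and \emph{large} otherwise. Let $D(S)$ be the union of $S$ and all small components. The \emph{fragility} $\ell$ is the least integer, and the \emph{exposure} $\sigma$ is the least real number, such that for all $S\subseteq V$
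\[
|D(S)|\le\ell|S|,\qquad
\max\Big\{\frac{|D(S)|}n,\sum_{u\in D(S)}z_u,\sum_{u\in D(S)}\eta_u\Big\}\le\sigma|S| .
\]
We set
\[
\Lambda=\min(n,\Delta\ell),\qquad \kappa=\Lambda\,\sigma\Big(1+\frac n\theta\Big).
\]
\end{definition}

Clearly $\ell\le\Lambda\le n$ and $\sigma\le1$. Thus $\kappa\le n(1+n/\theta)$ on every connected network.

\begin{theorem}[SSE to all orders]\label{thm:main}
Consider the game of Section \ref{sec:model} on a connected network, with nonnegative normalized values and $\theta\in(0,\infty]$. Suppose that $\alpha\ge1000\kappa$, and put $\varepsilon=500\kappa/\alpha\le1/2$. Then the SSE investment $\q^*$ is unique, the attacker responds with $\widehat{\bm\phi}(\q^*)$, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item For every $m\ge1$,
\[
\|\q^*-\q^{(m)}\|_\infty\le\varepsilon^m\,\|\bm s\|_\infty/\alpha .
\]
\item The matrix $\alpha I-\bm M$ is invertible, and
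\[
\|\q^*-(\alpha I-\bm M)^{-1}\bm s\|_\infty\le\varepsilon^2\,\|\bm s\|_\infty/\alpha .
\]
\item We have $\|\bm c_m\|_\infty\le3\|\bm s\|_\infty(500\kappa)^{m-1}$, so $\sum_m\bm c_m\alpha^{-m}$ converges. Whenever its sum is nonnegative,
\[
\q^*=\sum_{m\ge1}\bm c_m\,\alpha^{-m}.
\]
This is the case if $\bm\eta\le4\bm z$ entrywise, or if $\theta=\infty$, or if $\alpha\ge1000\sqrt n\,\kappa$.
\end{enumerate}
\end{theorem}

The proof is in Appendix A. Letting $\alpha\to\infty$ in (ii) recovers \eqref{eq:old} with no condition on $\theta$. For general values, the extra hypothesis in (iii) cannot simply be dropped, because the defender may prefer to leave the attacker's favorite node completely unprotected.

\begin{example}
Take the path $1,\dots,n$ with $\bm z=\bm e_1$, $\bm\eta=\bm e_n$, $\theta=n$ and $\alpha=10^4n$. Then $\varepsilon\le0.1$ and $s_j=(n-j+1)/n$. By (i), $\|\q^*\|_\infty\le1.1/\alpha$, and $q_j^*\ge0.4/\alpha$ for $j\le n/2$. The sequences
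\[
y_k^z=1-\prod_{i\le k}(1-q_i^*),\qquad \partial_ny^\eta_k=\prod_{k\le i<n}(1-q_i^*)
\]
are nondecreasing in $k$, with increments $\Omega(1/n)$ on the first half of the path. Since $\ip{\bm x}{J\bm w}=\frac1n\sum_{k<u}(x_u-x_k)(w_u-w_k)$, formula \eqref{eq:F} gives $F_n(\q^*)\le O(1/n)-\Omega(1)$. Passing to the limit in \eqref{eq:rec} gives $\alpha\q^*=[\bm F(\q^*)]_+$. Hence $q_n^*=0$ for large $n$, and $\q^*$ does not solve the equation $\alpha\q=\bm F(\q)$ satisfied by the series. This is an extreme case of the under-protection observed numerically in \cite{BCPT}.
\end{example}

\subsection{Large budgets and scalable solutions}\label{sec:scale}

Fragility is controlled by the vertex expansion $h=\min_{0<|A|\le n/2}|N(A)|/|A|$. Indeed, merge the small components of $\G\setminus S$ into groups for as long as two groups have total size at most $n/2$. At most three groups remain, and each has at most $|S|/h$ nodes. Therefore
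\begin{equation}\label{eq:h}
\ell\le\lceil1+3/h\rceil,\qquad\text{and also}\qquad\sigma\le\ell\max(\|\bm z\|_\infty,\|\bm\eta\|_\infty).
\end{equation}
A small fragility also makes the protection tensors sparse.

\begin{proposition}\label{prop:alg}
Given an integer $\bar\ell\ge\ell$, the vector $\q^{(m)}$ can be computed deterministically with $\mathrm{poly}(n,m)\,(11\bar\ell)^m$ arithmetic operations.
\end{proposition}

\begin{corollary}[Expanders]\label{cor}
For every $K\ge1$ there is $A_0$ with the following property. Suppose that $\Delta$, $1/h$, $n\|\bm z\|_\infty$, $n\|\bm\eta\|_\infty$ and $n/\theta$ are all at most $K$, and let $\alpha=A/n$ with $A\ge2A_0$. Then the SSE is unique, and for all $j\in V$ and $m\ge1$,
\[
\frac1{2A}\le q_j^*\le\frac{A_0}A,\qquad\|\q^*-\q^{(m)}\|_\infty\le\Big(\frac{A_0}A\Big)^{m+1}.
\]
For fixed $K$, one can compute $\q^*$ deterministically to accuracy $\zeta$ with $\mathrm{poly}(n,1/\zeta)$ arithmetic operations.
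\end{corollary}

Both statements are proved at the end of Appendix A. For fixed $A$, the equilibrium immunizes a constant fraction of the nodes in expectation, and the error bounds do not depend on $n$.

\subsection{Below the threshold}\label{sec:sharp}

The next theorem shows that the order of the threshold cannot be improved in the worst case, in its dependence on the size, on the fragility or on the attacker's cost.

\begin{theorem}[Optimality of the threshold]\label{thm:sharp}
There are absolute constants $c,C>0$ with the following property. For all integers $n,L$ with $C\le L\le cn$ and every $\theta\in(0,\infty]$, there is a connected network on $n$ nodes with $\Delta\le C$ and $L\le\ell\le CL$, and there are values $\bm z=\bm\eta$ with $\sigma=1$, such that no continuous function of $\alpha\in[c\kappa,\infty)$ is an SSE investment for every such $\alpha$. In particular, the SSE is not unique for some $\alpha\ge c\kappa$.
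\end{theorem}

Taking $L=\lfloor cn\rfloor$ shows that the universal bound $n(1+n/\theta)$ has the right order. Further below that bound, no efficiently computable formula gives a nearly optimal defense on all networks, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}[Hardness]\label{thm:hard}
There is an absolute constant $\gamma>0$ such that, for every fixed $\epsilon\in(0,1)$, it is NP-hard to find $\q$ with $\Ls(\q)\le\min\Ls+\gamma$, even when $\bm z=\bm\eta$, $\theta=n^2$ and $\alpha\ge n^{1-\epsilon}$.
\end{theorem}

For this value of $\theta$, Theorem \ref{thm:main} applies to every connected network once $\alpha\ge1000(n+1)$. Theorems \ref{thm:sharp} and \ref{thm:hard} are proved in Appendices B and C.

\section*{Conclusions and Policy Implications}

When $\alpha\ge1000\kappa$, protection metrics determine the optimal defense to any accuracy, and $\kappa/\alpha$ tells the defender how many orders are needed. On a bounded-degree expander with dispersed values and costly targeting, this remains true at budgets proportional to the size of the network. When valuable assets lie behind long chains of nodes, a small change in costs can instead make the optimal allocation jump, even though every individual investment is small.

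We have not optimized the numerical constants. The examples of Theorem \ref{thm:sharp} have bounded degree and $\sigma=1$, and we do not claim that the dependence of $\kappa$ on $\Delta$ or on $\sigma$ is optimal. Particular families, such as lattices and dense networks, may admit lower thresholds.

\section*{Appendix A: Proof of Theorem \ref{thm:main}}

We first bound the protection tensors. We then show that every global minimizer of $\Ls$ lies in a small box, on which the first-order condition is a contraction.

A \emph{query} asks whether a node is immune. A \emph{search} from a set of nodes queries these nodes, and then repeatedly queries the lowest-numbered unqueried neighbor of a node it has found susceptible. It ends when no such neighbor is left. If $k\in D(S)$, the search from $k$ queries only nodes of $D(S)$. This gives the following fact.

\begin{itemize}
\item[$(*)$] Let $|S|\le m$, with $m\ge1$. Within $\ell m$ queries, the search from $k$ either finds that $k\in S$, or finds the whole component of $k$, or certifies that $k$ lies in the unique large component.
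\end{itemize}

\begin{lemma}\label{lem:tensor}
For all nodes $k,u,j$ and for $\bm v\in\{\bm z,\bm\eta\}$,
\begin{align}
\sum_{|T|=m}|p^T_{ku}|&\le(11\ell)^m &&(m\ge1),\label{eq:t1}\\
\sum_{T\ni j,\ |T|=m+1}\ \sum_{k,u}v_u|p^T_{ku}|&\le2n\sigma(m+1)(11\Lambda)^m&&(m\ge0).\label{eq:t2}
\end{align}
\end{lemma}

\begin{proof}
Write a vector-valued set function as $f(S)=\sum_{T\subseteq S}\hat f(T)$, and put $W_f(t)=\sum_T\|\hat f(T)\|_1t^{|T|}$. Let $\preceq$ denote coefficientwise comparison. If $x_i$ indicates $i\in S$ and $f=(1-x_i)f_0+x_if_1$, then $W_f\preceq(1+t)W_{f_0}+tW_{f_1}$. Suppose that a decision tree has depth at most $Q$, and that the restriction of $f$ to each leaf has $W\preceq B$. Induction on $Q$ then gives
\begin{equation}\label{eq:tree}
W_f\preceq(1+2t)^QB .
\end{equation}
Moreover, the coefficients of degree at most $m$ depend only on the values $f(S)$ with $|S|\le m$. We may therefore use trees that are correct only on such sets.

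By $(*)$, searches from $k$ and from $u$ determine $d_{ku}(S)$ with $2\ell m$ queries when $|S|\le m$. Hence the left side of \eqref{eq:t1} is at most $2^m\binom{2\ell m}m\le(4e\ell)^m\le(11\ell)^m$.

For \eqref{eq:t2}, let $S\subseteq V\setminus\{j\}$ and
\[
f_{ku}(S)=v_u\big(d_{ku}(S\cup\{j\})-d_{ku}(S)\big),\qquad\text{so that}\quad\hat f_{ku}(T)=v_up_{ku}^{T\cup\{j\}} .
\]
Assume $|S|\le m$. In a first stage, apply $(*)$ to $S\cup\{j\}$ and to each neighbor of $j$. This uses at most $\min(n,\Delta\ell(m+1))\le\Lambda(m+1)$ distinct queries. It identifies the small components of $\G\setminus(S\cup\{j\})$ adjacent to $j$, and decides whether $j$ is adjacent to a large one. Let $Y\subseteq D(S\cup\{j\})$ consist of $j$ and these small components.

If neither $k$ nor $u$ is in $Y$, then $f_{ku}(S)=0$. If both are, then $f_{ku}(S)$ is already determined. If exactly one is, it remains to decide whether the other lies in the large component, which takes $\ell(m+1)$ further queries. The pairs that meet $Y$ have total weight at most
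\[
|Y|+n\sum_{u\in Y}v_u\le2n\sigma(m+1).
\]
At each first-stage leaf reached by some $S$ with $|S|\le m$, compute each coordinate by its own second-stage tree, with outputs in $\{0,v_u\}$. At all other leaves, output zero. The resulting function $g$ agrees with $f$ for $|S|\le m$. Applying \eqref{eq:tree} to each coordinate and then to the first stage gives
\[
W_g\preceq2n\sigma(m+1)(1+2t)^{2\Lambda(m+1)} .
\]
Finally, $2^m\binom{2\Lambda(m+1)}m\le(4\Lambda)^m(m+1)^m/m!\le(4e\Lambda)^m$. \qed
\end{proof}

Put $\rho_0=1/(60\Lambda)$. Summing \eqref{eq:t1} gives
\begin{equation}\label{eq:ysmall}
\|\bm y^v(\q)\|_\infty\le14\Lambda\|\q\|_\infty\qquad\text{if }\|\q\|_\infty\le\rho_0 .
\end{equation}
The next lemma compares such a profile with an arbitrary larger one.

\begin{lemma}\label{lem:lip}
Let $\bm0\le\q'\le\q\le\bm1$ and $\|\q'\|_\infty\le\rho_0$. For $\bm v\in\{\bm z,\bm\eta\}$,
\[
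\|\bm y^v(\q)-\bm y^v(\q')\|_1\le5n\sigma\|\q-\q'\|_1 .
\]
\end{lemma}

\begin{proof}
Let $S'$ be the immune set under $\q'$. Independently, put each node $i$ in a set $T$ with probability $(q_i-q_i')/(1-q_i')$. Then $S'\cup T$ is distributed as the immune set under $\q$, and $\mathbb E|T|\le\frac{60}{59}\|\q-\q'\|_1$.

Fix $T$ with $t=|T|\ge1$. Let $A$ be the union of the small components of $\G\setminus(S'\cup T)$ adjacent to $T$, and let $B=N(A)\setminus T\subseteq S'$. These components are also components of $\G\setminus(B\cup T)$, so
\begin{equation}\label{eq:ABT}
A\cup B\cup T\subseteq D(B\cup T).
\end{equation}
Suppose that $k,u\notin T$ are connected in $\G\setminus S'$ but not in $\G\setminus(S'\cup T)$. Then they lie in two distinct components adjacent to $T$, and one of these is small. Every newly separated pair therefore meets $A\cup T$, and
\begin{equation}\label{eq:pairs}
\sum_{k,u}v_u\big(d_{ku}(S'\cup T)-d_{ku}(S')\big)\le2n\sigma(t+|B|).
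\end{equation}

We count the possible sets $B$ of a given size $m>t$. For each node of $B$, choose an adjacent component in $A$, and choose in that component a root belonging to $N(T)$. Since $|N(T)|\le\Delta m$, there are at most $\sum_{i\le m}\binom{\Delta m}i\le(e\Delta)^m$ possible root sets. Run the search from the roots in $\G\setminus T$. It queries only nodes of $A\cup B$, hence at most $2\ell m$ nodes by \eqref{eq:ABT}. The immune nodes it finds are exactly those of $B$. The root set and the positions of the $m$ positive answers determine the whole search. So the number of possible sets is at most
\[
(e\Delta)^m\binom{2\ell m}m\le(15\Delta\ell)^m .
\]
It is also at most $n^m$, and thus at most $(15\Lambda)^m$.

Each of these sets is contained in $S'$ with probability at most $\rho_0^m$. Hence $\mathbb P(|B|=m\mid T)\le4^{-m}$ for $m>t$, and
\[
\mathbb E(|B|\mid T)\le t+\sum_{m\ge2}m4^{-m}\le1.2\,t .
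\]
Take expectations in \eqref{eq:pairs} and use $2\cdot2.2\cdot\frac{60}{59}<5$. \qed
\end{proof}

From now on, assume $\alpha\ge1000\kappa$ and put
\[
r=\frac{\sigma}{80\kappa}=\frac1{80\Lambda(1+n/\theta)}<\rho_0 .
\]

\begin{lemma}\label{lem:loc}
Every SSE investment satisfies $\|\q\|_\infty\le r$.
\end{lemma}

\begin{proof}
We may assume $\q\ne\bm0$. Put $\tau=\min(\|\q\|_\infty,\rho_0)$, fix $0<\rho<\tau$, and let $q_i'=\min(q_i,\rho)$. All entries of $\bm y^v(\q)$ and $\bm y^v(\q')$ lie in $[0,\omega]$, where $\omega=60\Lambda\tau$. This follows from \eqref{eq:ysmall} if $\tau<\rho_0$, and otherwise $\omega=1$.

Let $\bm\phi,\bm\phi'$ be the best responses to $\q,\q'$, with multipliers $\mu,\mu'$ in \eqref{eq:br}. Two entries of $\bm\phi$ differ by at most $\omega/\theta$, so $\phi_k\le1/n+\omega/\theta$. Since $\bm y^\eta(\q)\ge\bm y^\eta(\q')$, we have $\mu\ge\mu'$. It follows that
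\[
\sum_k[\phi_k-\phi_k']_+=\sum_k[\phi_k'-\phi_k]_+\le\|\bm y^\eta(\q)-\bm y^\eta(\q')\|_1/\theta .
\]
By Lemma \ref{lem:lip},
\begin{align*}
\Gamma(\q)-\Gamma(\q')&=\ip{\bm y^z(\q)-\bm y^z(\q')}{\bm\phi}+\ip{\bm y^z(\q')}{\bm\phi-\bm\phi'}\\
&\le5n\sigma\Big(\frac1n+\frac{2\omega}\theta\Big)\|\q-\q'\|_1
\le(5\sigma+600\kappa\tau)\|\q-\q'\|_1 .
\end{align*}
Optimality of $\q$ gives
\[
\Gamma(\q)-\Gamma(\q')\ge\frac\alpha2(\|\q\|_2^2-\|\q'\|_2^2)\ge\alpha\rho\|\q-\q'\|_1 .
\]
Divide by $\|\q-\q'\|_1>0$ and let $\rho\uparrow\tau$. We obtain $\alpha\tau\le5\sigma+0.6\alpha\tau$, so $\tau\le12.5\sigma/\alpha\le r$. As $r<\rho_0$, this forces $\tau=\|\q\|_\infty$. \qed
\end{proof}

\begin{proof}[Theorem \ref{thm:main}]
Write $\delta=\kappa/\alpha\le10^{-3}$ and $\beta=\|\bm s\|_\infty/\alpha$. By \eqref{eq:t2} with $m=0$, we have $\|\bm s\|_\infty\le2\sigma$, and so $\beta\le0.16r$.

\emph{Coefficient bounds.} By \eqref{eq:t1}, the absolute coefficients of degree $i\ge1$ in any entry of $J\bm y^v$ sum to at most $2(11\Lambda)^i$. By \eqref{eq:F} and \eqref{eq:t2}, for $m\ge1$ the absolute coefficients in any entry of $\bm F^{[m]}$ sum to at most
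\begin{align}
\Big(2\sigma(m+1)+\frac{8n\sigma}\theta\sum_{i=0}^{m-1}(i+1)\Big)(11\Lambda)^m
&\le44m(m+1)\kappa(11\Lambda)^{m-1}\nonumber\\
&\le88\kappa(33\Lambda)^{m-1}.\label{eq:coef}
\end{align}
Consider the complex polydisc $\|\q\|_\infty\le r$. Since $33\Lambda r\le33/80$, the map $\bm F$ and all its truncations are Lipschitz there in $\|\cdot\|_\infty$, with constant
\[
88\kappa\sum_{m\ge1}m(33/80)^{m-1}\le256\kappa .
\]
Thus $\q\mapsto[\bm F(\q)]_+/\alpha$ is a contraction of $[0,r]^n$ into itself, with constant $256\delta$. The same holds for each truncated map in \eqref{eq:rec}.

\emph{Uniqueness.} On $[0,r]^n$, the bound \eqref{eq:ysmall} and the nonnegativity of $\bm y^v$ give
\begin{equation}\label{eq:int}
\frac{\|J\bm y^v\|_\infty}\theta\le\frac{14\Lambda r}\theta<\frac1{5n},\qquad\text{hence}\quad\widehat\phi_k>\frac4{5n}.
\end{equation}
So $\bm\phi^*=\widehat{\bm\phi}$ and $\Gamma=\widehat\Gamma$ on a neighborhood of $[0,r]^n$ in $[0,1]^n$. By Lemma \ref{lem:loc}, every SSE investment lies in this box. Its first-order condition reads $\q=[\bm F(\q)]_+/\alpha$, which has exactly one solution $\q^*$ there.

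\emph{Part (i).} From $\|\q^*\|_\infty\le\beta+0.256\|\q^*\|_\infty$ we get $\|\q^*\|_\infty\le1.4\beta$. Hence $33\Lambda\|\q^*\|_\infty\le100\delta\le0.1$. By \eqref{eq:coef}, for $m\ge1$,
\begin{equation}\label{eq:tail}
\frac1\alpha\sum_{i\ge m}\|\bm F^{[i]}(\q^*)\|_\infty\le1.4\beta\cdot88\delta\sum_{i\ge m}(100\delta)^{i-1}\le1.4\beta(100\delta)^m .
\end{equation}
The errors $e_m=\|\q^*-\q^{(m)}\|_\infty$ therefore satisfy $e_0\le1.4\beta$ and
\[
e_m\le256\delta\,e_{m-1}+1.4\beta(100\delta)^m .
\]
By induction, $e_m\le1.4\beta(356\delta)^m$. For $m\ge1$ this is at most $\beta(500\delta)^m$.

\emph{Part (ii).} We first show that
\begin{equation}\label{eq:pos}
\bm s+\bm M\q\ge0.7\,\bm s\qquad\text{for }\q\in[0,r]^n .
\end{equation}
Put $\xi=11\Lambda r$. By \eqref{eq:t1}, $\sum_ja^j_{ku}q_j\le\xi$ for all $k,u$. Consequently $\|J\sum_jq_j\bm a^j(\bm v)\|_\infty\le\xi$. Fix $i$, and let $Z$ be a largest component of $\G\setminus\{i\}$. Each $u$ is separated by $i$ from at least $n-|Z|$ nodes, so
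\begin{equation}\label{eq:slow}
ns_i\ge n-|Z|\ge1 .
\end{equation}
Consider the contributions of the three terms of \eqref{eq:M} to $(\bm M\q)_i$. The first is at least $-\xi s_i$, because $p^{\{i,j\}}_{ku}\ge-a^i_{ku}a^j_{ku}$. The second is at least $-\xi ns_i/\theta$, because $\|\bm a^i(\bm z)\|_1=ns_i$. For the third, note that $\bm a^i(\bm\eta)$ has entries in $[0,1]$ and is constant on $Z$. Subtracting this constant from every entry does not change the inner product, and leaves a vector of $1$-norm at most $n-|Z|\le ns_i$. So the third contribution is also at least $-\xi ns_i/\theta$. Since $\xi(1+2n/\theta)\le22/80$, this proves \eqref{eq:pos}.

In particular, $\bm s+\bm M\q^*$ equals its positive part. By \eqref{eq:tail},
\[
\|(\alpha I-\bm M)\q^*-\bm s\|_\infty=\big\|[\bm F(\q^*)]_+-[\bm s+\bm M\q^*]_+\big\|_\infty\le1.4\alpha\beta(100\delta)^2 .
\]
By \eqref{eq:coef}, the operator norm of $\bm M$ is at most $0.088\alpha$. So $\alpha I-\bm M$ has an inverse of norm at most $1.1/\alpha$, and (ii) follows.

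\emph{Part (iii).} Let $t$ be complex with $|t|\le1/(500\kappa)$. The map $t\bm F$ has Lipschitz constant at most $0.512$ on the polydisc, and $|t|\|\bm s\|_\infty\le0.32r$. It is therefore a contraction of the polydisc into itself. Its iterates from $\bm0$ are polynomials in $t$ and converge uniformly. The fixed point $\widehat\q(t)$ is thus holomorphic for $|t|<1/(500\kappa)$, with $\|\widehat\q(t)\|_\infty\le3|t|\|\bm s\|_\infty$. Comparing coefficients in $\widehat\q=t\bm F(\widehat\q)$ shows that its Taylor coefficients are the $\bm c_m$. Cauchy's estimate gives the stated bound.

If $\widehat\q(1/\alpha)\ge\bm0$, it is a fixed point of $[\bm F]_+/\alpha$ in $[0,r]^n$, and so equals $\q^*$. Likewise, if $\bm F(\q^*)\ge\bm0$, then $\q^*$ is a fixed point of $\bm F/\alpha$, and so equals $\widehat\q(1/\alpha)$. It remains to check $\bm F(\q^*)\ge\bm0$ in the three listed cases.

The vectors $\partial_j\bm y^v$ are nonnegative and monotone in $\bm v$. For $\theta=\infty$, the claim is then immediate from \eqref{eq:F}. For $\bm\eta\le4\bm z$, \eqref{eq:F} and \eqref{eq:int} give
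\[
5nF_j\ge4\|\partial_j\bm y^z\|_1-\|\partial_j\bm y^\eta\|_1\ge0 .
\]
Finally, \eqref{eq:tail}, \eqref{eq:pos} and \eqref{eq:slow} give, for arbitrary values,
\begin{equation}\label{eq:Flow}
F_j(\q^*)\ge0.7/n-1.4(100\delta)^2\|\bm s\|_\infty .
\end{equation}
Since $\|\bm s\|_\infty\le1$, this is positive when $\alpha\ge1000\sqrt n\,\kappa$. \qed
\end{proof}

\begin{proof}[Proposition \ref{prop:alg}]
For each pair $k,u$, take the tree of depth $2\bar\ell m$ from the proof of \eqref{eq:t1}. Visit only the branches with at most $m$ positive answers, and expand their leaf indicators up to degree $m$. Before cancellation, this produces at most $\sum_{i\le m}2^i\binom{2\bar\ell m}i\le(11\bar\ell)^m$ monomials. They list all nonzero $p^T_{ku}$ with $|T|\le m$. From these lists we can evaluate the required homogeneous parts of $\bm y^v$ and $\partial_j\bm y^v$ at any point. Formula \eqref{eq:F} then gives each of the $m$ steps of \eqref{eq:rec}. \qed
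\end{proof}

\begin{proof}[Corollary \ref{cor}]
By \eqref{eq:h}, the numbers $\ell$, $n\kappa$ and $n\|\bm s\|_\infty\le2n\sigma$ are bounded in terms of $K$. For large $A_0$, the upper bounds follow from Theorem \ref{thm:main}(i) and $\q^{(1)}=\bm s/\alpha$. The lower bound follows from \eqref{eq:Flow}, since $\alpha q_j^*\ge F_j(\q^*)$. For the last claim, apply Proposition \ref{prop:alg} with $m=\lceil\log_2(1/\zeta)\rceil$. \qed
\end{proof}

\section*{Appendix B: Proof of Theorem \ref{thm:sharp}}

For every sufficiently large size there is a $4$-regular graph $H$ whose vertex expansion is at least an absolute positive constant \cite{Alon}. We attach a gadget of at most $3L+1$ new nodes to one node $w_0$ of $H$, choosing the size of $H$ so that the total is $n$. Below we fix a small absolute constant $c_0$, and then take $L$ large and $L/n$ small enough.

Sets $A$ containing up to three quarters of $H$ also expand by a constant factor; for $|A|>|H|/2$, apply expansion to $H\setminus(A\cup N(A))$. The whole network is connected, so its expansion is $\Omega(1/L)$, and $\ell=O(L)$ by \eqref{eq:h}. In both constructions, removing $w_0$ shows that $\ell\ge L$ and $\sigma=1$. Thus $\kappa=O(L(1+n/\theta))$.

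Applying \eqref{eq:t1} to $H$ gives
\begin{equation}\label{eq:core}
\mathbb E\,d_{kw_0}(S)=O(\|\q\|_\infty)\qquad(k\in H).
\end{equation}
This holds for all $\q$, since it is trivial when $\|\q\|_\infty$ is not small. We write $\bm y=\bm y^z=\bm y^\eta$.

It suffices to find $\alpha_0=\Omega(\kappa)$ such that there is no continuous selection of SSE investments on $[\alpha_0,\infty)$. Nonuniqueness then follows, because a unique minimizer of a jointly continuous function on a compact set depends continuously on the parameter.

\subsubsection*{Case 1: $\theta\ge c_0n$.}
Join a new node $w$ to $w_0$ by three internally disjoint paths, each with $L$ inner nodes. Let $\bm z=\bm\eta=\bm e_w$ and $\alpha_0=L/10$. Since $\phi_k^*\le1/n+1/\theta$, the attacker always puts mass at most $0.01$ on the gadget.

Let $r_1=0.01/\sqrt L$ and suppose $\|\q\|_2\le r_1$. The investments on the inner nodes of each path sum to at most $0.01$, so all three paths are blocked with probability at most $10^{-6}$. By \eqref{eq:core}, $y_k\le10^{-6}+O(L^{-1/2})$ for $k\in H$. A seed $k$ in the gadget reaches $w$ unless one of $k,w,w_0$ is immune or two inner nodes are immune. The investments on all inner nodes sum to at most $0.01\sqrt3$, so $y_k\le1.5\cdot10^{-4}+O(L^{-1/2})$. For large $L$, we obtain
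\[
\Gamma(\q)\le3\cdot10^{-6}\qquad\text{whenever }\|\q\|_2\le r_1 .
\]

For $\alpha\ge\alpha_0$, a profile of norm exactly $r_1$ costs at least $5\cdot10^{-6}$. It is worse than $\bm0$, and so is not an SSE investment. At $\alpha=\alpha_0$, investing $1/L$ in every inner node costs $0.15$ and gives $\Gamma\ge0.99(1-1/e)^3>0.24$. Every SSE investment at $\alpha_0$ therefore has norm greater than $r_1$. The norm tends to zero as $\alpha\to\infty$ and never equals $r_1$. No selection is continuous.

\subsubsection*{Case 2: $\theta<c_0n$.}
Attach a path $w_0,w_1,\dots,w_L$. Let $\bm z=\bm\eta=\frac23\bm e_{w_0}+\frac13\bm e_{w_L}$ and $\alpha_0=Ln/(100\theta)$. For $\alpha\ge\alpha_0$ we have $L/\alpha\le100c_0$, which is as small as we wish. Put $\widehat\Ls=1-\widehat\Gamma+\frac\alpha2\|\q\|_2^2$. We claim that, for all $\q$,
\begin{equation}\label{eq:kink}
\Ls\le\widehat\Ls-\frac\theta n\Big[-\min_k\widehat\phi_k\Big]_+ .
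\end{equation}
Let $\bm g=\widehat{\bm\phi}-\bm\phi^*$; we may assume $\bm g\ne\bm0$. The response $\bm\phi^*$ is the projection of $\widehat{\bm\phi}$ onto the simplex, which contains the point $\bm1/n+\bm g/(n\|\bm g\|_2)$. The projection inequality at this point gives $\ip{\bm g}{\bm\phi^*-\bm1/n}\ge\|\bm g\|_2/n$. Since $\bm z=\bm\eta$,
\[
\Gamma-\widehat\Gamma=-\ip{J\bm y}{\bm g}=\theta\ip{\widehat{\bm\phi}-\bm1/n}{\bm g}\ge\theta\|\bm g\|_2/n .
\]
This implies \eqref{eq:kink}.

Now let $\alpha\ge\alpha_0$, and suppose that $\q$ is an SSE investment with $\widehat{\bm\phi}(\q)\ge\bm0$. Then $\Ls(\q)=\widehat\Ls(\q)$, so by \eqref{eq:kink} $\q$ also minimizes $\widehat\Ls$. Here
\[
F_j=\ip{\partial_j\bm y}{2\widehat{\bm\phi}-\bm1/n}\le2,
\]
and the first-order conditions give $\|\q\|_\infty\le2/\alpha$. By \eqref{eq:core}, any two nodes are then connected with probability $1-O(L/\alpha)$.

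Let $j\in\{w_1,\dots,w_L\}$. This node separates every $k$ from $w_0$ or from $w_L$, and separates $j$ itself from both. It has no effect on the connection between $w_0$ and any $k\in H$. For small $c_0$ and $L/n$, it follows that
\begin{equation}\label{eq:piv}
\min_k\partial_jy_k\ge0.33,\qquad\partial_jy_j\ge0.99,\qquad\frac1n\sum_k\partial_jy_k\le\frac13+\frac Ln\le0.34 .
\end{equation}
Hence $F_j\ge0.3$. This gives $0.3/\alpha\le q_j<1$ and $\partial_j\widehat\Ls(\q)=0$.

Let $\pi$ be the probability that at least one of $w_1,\dots,w_L$ is immune. Then $\pi\ge1-e^{-0.3L/\alpha}\ge L/(4\alpha)$. Moreover,
\[
y_{w_L}\ge\tfrac23\pi,\qquad y_k\le\tfrac13\pi+O(1/\alpha)\ \ (k\in H),\qquad y_k\le\pi+O(1/\alpha)\ \ (k\in V).
\]
For large $L$ and small $L/n$, two conclusions follow. The largest entry of $\bm y$, and hence the smallest entry of $\widehat{\bm\phi}$, occurs in $\{w_1,\dots,w_L\}$. Also $(J\bm y)_{w_L}\ge0.05L/\alpha$.

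At $\alpha=\alpha_0$, the second conclusion gives $\widehat\phi_{w_L}\le1/n-5/n<0$, contrary to our supposition. So every SSE investment at $\alpha_0$ has $\min_k\widehat\phi_k<0$. As $\alpha\to\infty$, this minimum tends to $1/n$. A continuous selection would therefore contain a profile $\q$ with $\min_k\widehat\phi_k=0$. By the first conclusion, $\widehat\phi_j(\q)=0$ for some $j\in\{w_1,\dots,w_L\}$.

Since $\bm y$ is affine in $q_j$, \eqref{eq:piv} gives $\widehat\phi_j(\q+t\bm e_j)\le-0.6t/\theta$ for $t>0$. By \eqref{eq:kink} and $\partial_j\widehat\Ls(\q)=0$,
\[
\Ls(\q+t\bm e_j)\le\Ls(\q)+O(t^2)-0.6t/n<\Ls(\q)
\]
for small $t>0$. This contradicts the optimality of $\q$. \qed

\section*{Appendix C: Proof of Theorem \ref{thm:hard}}

In the three-terminal cut problem, one must delete as few edges as possible from a connected multigraph so as to separate three given terminals from one another. The problem is MAX SNP-hard \cite{DJPSY}. Hence it is NP-hard to approximate within $1+\gamma_0$ for some absolute $\gamma_0>0$ \cite{ALMSS}. Choose $\gamma$ small in terms of $\gamma_0$, with $1/\gamma$ an integer.

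Consider an instance with $m$ edges and optimum $K$. We may assume that $m$ is large, and $o(1)$ refers to $m\to\infty$. We may also assume that $K$ is known, by trying every value and keeping the smallest valid cut found. Put
\[
g=m^{2/\gamma},\qquad L=g^{\lceil5/\epsilon\rceil},\qquad\alpha=\Big\lceil\frac L{5Kg\ln^2g}\Big\rceil .
\]
Replace each edge by $g$ internally disjoint paths with $L$ inner nodes each. Attach $m^2gL$ leaves to each terminal. Give each terminal the value $1/3$ for both players, and set $\theta=n^2$.

The network has polynomial size $n\le g^2L$, and $\alpha\ge L/g^3\ge\max(n^{1-\epsilon},g^2)$. Every best response is within $O(1/n)$ of uniform in $1$-norm. The seed is therefore a leaf of any given terminal with probability $1/3+o(1)$.

Invest $(1+\gamma)\ln g/L$ in each inner node that belongs to an edge of an optimal cut. The probability that one of these paths stays open is at most $mg\cdot g^{-1-\gamma}=1/m$. If all are blocked, the infection reaches at most one terminal. Hence
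\begin{equation}\label{eq:opt}
\min\Ls\le\tfrac13+\tfrac1{10}(1+\gamma)^2+o(1).
\end{equation}

Conversely, let $\Ls(\q)\le\min\Ls+\gamma$. Then $\Ls(\q)\le1$, so $\|\q\|_\infty\le\sqrt{2/\alpha}\le2/g$. With probability $1-o(1)$, the seed and all original nodes are susceptible. Let $E'$ be the set of edges whose inner nodes satisfy
\[
\sum_iq_i^2\ge(1-\gamma)^2g\ln^2g/L .
\]
For an edge outside $E'$, let $\lambda_1,\dots,\lambda_g$ be the total investments on the inner nodes of its paths. By the Cauchy--Schwarz inequality, their average is at most $(1-\gamma)\ln g$. By Jensen's inequality, the expected number of open paths is at least
\[
\sum_{i=1}^ge^{-(1+\gamma)\lambda_i}\ge g^{\gamma^2}=m^{2\gamma}.
\]
The paths are independent, so all are blocked with probability at most $\exp(-m^{2\gamma})$. With probability $1-o(1)$, every edge outside $E'$ thus has an open path.

If deleting $E'$ left two terminals connected, the expected infected value would be at least $5/9-o(1)$. For small $\gamma$ this is incompatible with \eqref{eq:opt}, so $E'$ is a valid cut. The expected infected value is in any case at least $1/3-o(1)$, and the cost of $\q$ is at least $(1-\gamma)^2|E'|/(10K)$. By \eqref{eq:opt},
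\[
|E'|\le\frac{(1+\gamma)^2+10\gamma+o(1)}{(1-\gamma)^2}\,K\le(1+\gamma_0)K .
\]
A polynomial-time algorithm for finding such a $\q$ would therefore approximate three-terminal cut within $1+\gamma_0$. \qed

\end{document}
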